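# About the constants in the comparison of weak and strong variances: contraction without symmetrization

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a sum of independent centered random vectors with coordinates bounded by $b$, we determine how far Talagrand's variance term $\Sigma^2$ can exceed the maximal variance $\sigma^2$. The answer is $\Sigma^2\le\sigma\Sigma+bw$, where $w$ is the expected range of the process, and it is optimal for all positive $\sigma$ and $w$. In particular, the best value of the constants 16 and 8 in Massart's comparison inequalities is 4. We also obtain optimal constants for unbounded, square integrable summands. The proofs rest on a contraction principle which requires no symmetry. For centered summands it further gives the best constant 2 for nondecreasing contractions, the best constant $9/4$ for bounded random multipliers and, for i.i.d. samples, asymptotically optimal constants for all contractions.

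*Key words and phrases.* Empirical processes, contraction principle, strong variance, order preserving maps.

## 1. Introduction

A sum of independent random vectors has two natural variances, according to whether the supremum over coordinates is taken before or after the expectation. Throughout, $Y_1,\dots,Y_n$ are independent, integrable and **centered** random vectors in $\mathbb R^N$, suprema are over $1\le t\le N$, and

$$Z_+=\sup_t\sum_{i=1}^nY_{i,t},\qquad Z_-=\sup_t\sum_{i=1}^n(-Y_{i,t}),\qquad Z=\sup_t\Big|\sum_{i=1}^nY_{i,t}\Big|.$$

The expected range $w=\mathbb E[Z_+]+\mathbb E[Z_-]$ is at most $2\mathbb E[Z]$. The weak and strong variances are

$$\sigma^2=\sup_t\sum_{i=1}^n\mathbb E[Y_{i,t}^2]\ \le\ \Sigma^2=\mathbb E\Big[\sup_t\sum_{i=1}^nY_{i,t}^2\Big].$$

No bound below depends on $N$, so monotone convergence extends them to empirical processes indexed by countable classes.

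### 1.1. Weak and strong variances

Talagrand's concentration inequality [13] involves $\Sigma^2$, while $\sigma^2$ is the quantity that one can usually compute. Massart connected the two as follows.

**Theorem 1** (Massart [11], Corollary 15). *If $|Y_{i,t}|\le b$ for all $i$ and $t$, then*

$$\Sigma^2\le\sigma^2+Cb\,\mathbb E[Z]\tag{1}$$

*with $C=16$, and with $C=8$ for symmetric summands.*

A one-sided version of his argument halves both constants (see [2], Theorem 11.8), and $C=8$ is the best general value known to us. For unbounded summands, set $M=\max_{i,t}|Y_{i,t}|$. Following Giné, Latała and Zinn [5], Boucheron, Bousquet, Lugosi and Massart ([1], Section 7) proved that

$$\Sigma^2\le\sigma^2+32\|M\|_2\,\mathbb E[Z]+8\|M\|_2^2.\tag{2}$$

The later concentration inequalities of Rio [12], Bousquet [3], and Klein and Rio [9] bypass $\Sigma^2$ and give no bound for it. Yet $\Sigma^2$ is the expected squared empirical radius of the class, and it enters moment inequalities and chaining with random metrics. This suggests a question which does not seem to have been considered.

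**(Q)** *How large can $\Sigma^2$ really be, given $b$, $\sigma$ and the expected size of the process? In particular, what are the best constants in (1) and (2)?*

### 1.2. The cost of symmetrization

Call $\theta:\mathbb R\to\mathbb R$ a contraction if it is 1-Lipschitz, and set

$$Z_\theta=\sup_t\sum_{i=1}^n\big(\theta(Y_{i,t})-\mathbb E[\theta(Y_{i,t})]\big).$$

With independent random signs $\varepsilon_i$, the usual argument reads

$$\mathbb E[Z_\theta]\le2\,\mathbb E\Big[\sup_t\sum_i\varepsilon_i\theta(Y_{i,t})\Big]\le2\,\mathbb E\Big[\sup_t\sum_i\varepsilon_iY_{i,t}\Big]\le4\,\mathbb E[Z].\tag{3}$$

The middle step is the contraction principle of Ledoux and Talagrand ([10], Theorem 4.12 and its proof). Taking $\theta(y)=y^2/(2b)$ on $[-b,b]$ gives $C=8$.

The whole factor 4 in (3) is spent on introducing the signs and removing them. Kashlak [8] proposed trading such factors for additive terms that measure asymmetry. We shall instead contract the original variables.

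### 1.3. Main results

Our first two theorems answer (Q).

**Theorem 2.** *If $|Y_{i,t}|\le b$ for all $i$ and $t$, then*

$$\Sigma^2\le\sigma\Sigma+bw,\qquad\text{that is,}\qquad\Sigma\le\frac\sigma2+\sqrt{\frac{\sigma^2}4+bw}.\tag{4}$$

*Consequently,*

$$\Sigma^2\le\sigma^2+2bw\le\sigma^2+4b\,\mathbb E[Z].\tag{5}$$

*For any prescribed positive values of $b$, $\sigma$ and $w$, equality in (4) is attained in the limit by i.i.d. symmetric vectors. The constant 4 in (5) is optimal, even for such vectors.*

**Theorem 3.** *If $\|M\|_2<\infty$, then*

$$\Sigma^2\le\sigma^2+4\|M\|_2\,\mathbb E[Z]+\|M\|_2^2.\tag{6}$$

*Neither of the last two coefficients can be lowered, even if the other one is enlarged.*

The method also applies to other functions than the square.

**Theorem 4.** (i) *If $\theta$ is a nondecreasing contraction, then $\mathbb E[Z_\theta]\le2\,\mathbb E[Z_+]$. The constant 2 is optimal.*

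(ii) *Assume that the $Y_i$ are identically distributed, and let $c_n=(2\sqrt n+1)/(2\sqrt n-1)$. Then*

$$\mathbb E[Z_\theta]\le c_n\mathbb E[Z_+]\quad\text{for every nondecreasing contraction }\theta,\tag{7}$$

$$\mathbb E[Z_\theta]\le c_nw\le2c_n\mathbb E[Z]\quad\text{for every contraction }\theta.\tag{8}$$

*The best constants in front of $\mathbb E[Z_+]$ in (7) and of $\mathbb E[Z]$ in (8) tend to 1 and 2, respectively, as $n\to\infty$.*

For a fixed finite class of square integrable functions, the central limit theorem and the Sudakov–Fernique inequality lead one to expect the constant 1. Inequality (7) holds uniformly over all classes, whether or not the process is nearly Gaussian.

Section 2 contains the general contraction principle (Lemma 6) and its first applications, including the inequality for random multipliers. Section 3 treats the square function. All optimality claims are proved in Section 4.

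## 2. Markov maps and contraction

Let $L^1(\mathscr A)$ denote the space of integrable real random variables which are measurable with respect to a $\sigma$-field $\mathscr A$. Inequalities between random variables hold almost surely.

**Definition 5.** A map $U:L^1(\mathscr A)\to L^1(\mathscr A)$, not necessarily linear, is a *Markov map* if

- (M1) $Y\le Y'$ implies $UY\le UY'$;
- (M2) $U0=0$, and $U(Y+c)=UY+c$ for every constant $c$;
- (M3) $\mathbb E[UY]=\mathbb E[Y]$.

If $U$ is a Markov map, so is $Y\mapsto-U(-Y)$. Order preserving maps that conserve the integral are classical in nonlinear analysis. The device of comparing $UY\vee UY'$ with $U(Y\vee Y')$, used in the next proof, is that of Crandall and Tartar [4].

**Lemma 6.** *Let $\mathscr A_1,\dots,\mathscr A_n$ be independent $\sigma$-fields, let $U_i$ be a Markov map on $L^1(\mathscr A_i)$, and let $X_{i,t}\in L^1(\mathscr A_i)$. For every $c\in\mathbb R^N$ and every convex nondecreasing $F:\mathbb R\to\mathbb R$,*

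$$\mathbb E\Big[F\Big(\sup_t\Big(c_t+\sum_{i=1}^nU_iX_{i,t}\Big)\Big)\Big]\le\mathbb E\Big[F\Big(\sup_t\Big(c_t+\sum_{i=1}^nX_{i,t}\Big)\Big)\Big].$$

*Proof.* Take first $n=1$, drop the index $i$, and set $G=\sup_t(c_t+X_t)$. By (M2) and (M1),

$$c_t+UX_t=U(c_t+X_t)\le UG\quad\text{for every }t.$$

Likewise $(UG)\vee k\le U(G\vee k)$ for every real $k$, so (M3) gives

$$\mathbb E[(UG-k)_+]\le\mathbb E[(G-k)_+].$$

These inequalities characterize the increasing convex order. Hence $\mathbb E[F(UG)]\le\mathbb E[F(G)]$, which settles the case $n=1$.

In general, the vector with coordinates $c_t+\sum_{j<i}U_jX_{j,t}+\sum_{j>i}X_{j,t}$ is independent of $\mathscr A_i$. Conditioning on it and using the case $n=1$, we may replace $X_{i,t}$ by $U_iX_{i,t}$ without increasing the expectation. We do so for $i=1,\dots,n$ in turn. $\square$

**Remark 1.** (i) Let $\mathscr A$ be generated by one random sign $\varepsilon$. Then $c+a\varepsilon\le c'+a'\varepsilon$ means $|a-a'|\le c'-c$. The Markov maps are therefore exactly the maps $c+a\varepsilon\mapsto c+\theta(a)\varepsilon$, where $\theta$ is a contraction vanishing at 0. In this case Lemma 6 is the principle of Ledoux and Talagrand. When the $U_i$ are conditional expectations, it is an instance of Jensen's inequality.

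(ii) Under (M3), condition (M1) is necessary for the conclusion. Indeed, if $Y\le Y'$ and $\mathbb E[UY\vee UY']\le\mathbb E[Y\vee Y']=\mathbb E[UY']$, then $UY\le UY'$.

### 2.1. Nondecreasing contractions

**Lemma 7.** *Let $\theta$ be a nondecreasing contraction. The formula*

$$UY=\mathbb E[Y]+\kappa\big(\theta(Y-\ell(Y))-\mathbb E[\theta(Y-\ell(Y))]\big)$$

*defines a Markov map on $L^1(\mathscr A)$ in each of the following cases:*

(a) *$\ell(Y)=\mathbb E[Y]$ and $\kappa=1/2$;*

(b) *$\ell(Y)$ is the value of $Y$ on a fixed atom $O$ of $\mathscr A$, and $\kappa=\mathbb P[O]$.*

*Proof.* Only (M1) needs checking. Let $D=Y'-Y\ge0$ and

$$\Delta=\theta(Y'-\ell(Y'))-\theta(Y-\ell(Y)),$$

so that $UY'-UY=\mathbb E[D]+\kappa\Delta-\kappa\mathbb E[\Delta]$. Since $\Delta$ lies between $0$ and $D-\ell(D)$, we have $-\ell(D)\le\Delta\le D$.

In case (a), both $\kappa\Delta$ and $-\kappa\mathbb E[\Delta]$ are at least $-\mathbb E[D]/2$. In case (b), $\kappa\Delta\ge-\mathbb E[D\mathbb 1_O]$, and $\kappa\mathbb E[\Delta]\le\mathbb E[D\mathbb 1_{O^c}]$ because $\Delta$ vanishes on $O$. In both cases $UY'\ge UY$. $\square$

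*Proof of the inequalities in Theorem 4.* Part (i) follows from Lemma 6 and Lemma 7(a).

To prove (7), we create a large atom by thinning. We may assume that $\theta(0)=0$. Extend $(Y_i)$ to an infinite i.i.d. sequence and set

$$e_t=\mathbb E[\theta(Y_{1,t})],\qquad A_k=\mathbb E\Big[\sup_t\sum_{i=1}^kY_{i,t}\Big].$$

Let $L>n$ and $p=n/L$. Let $\delta_1,\dots,\delta_L$ be independent Bernoulli variables with parameter $p$, independent of $(Y_i)$, and let $K$ be their sum.

The event $\{\delta_i=0\}$ is an atom of the $\sigma$-field generated by $(\delta_i,\delta_iY_i)$. Apply Lemmas 6 and 7(b) to the vectors $\delta_iY_i$ and relabel the retained summands. This gives

$$(1-p)\,\mathbb E\Big[\sup_t\Big(\sum_{i=1}^K(\theta(Y_{i,t})-e_t)+(K-n)e_t\Big)\Big]\le\mathbb E[A_K].\tag{9}$$

Let $\tau$ be the first index at which the supremum defining $Z_\theta$ is attained. It is a symmetric function of $Y_1,\dots,Y_n$ and is independent of $K$. Thus $\mathbb E[\theta(Y_{i,\tau})-e_\tau]$ equals $\mathbb E[Z_\theta]/n$ for $i\le n$ and vanishes for $i>n$, while $\mathbb E[(K-n)e_\tau]=0$. Choosing $t=\tau$ shows that the expectation on the left of (9) is at least $\mathbb E[Z_\theta]\,\mathbb E[K\wedge n]/n$.

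On the right, $A_k\le A_n$ for $k\le n$ by Jensen's inequality. For $k\ge n$, averaging over the $n$-element subsets of $\{1,\dots,k\}$ gives $A_k\le kA_n/n$. Therefore

$$(1-p)\,\mathbb E[K\wedge n]\,\mathbb E[Z_\theta]\le\mathbb E[K\vee n]\,\mathbb E[Z_+].$$

Since $K$ has mean $n$ and variance at most $n$,

$$\mathbb E[(K-n)_+]=\mathbb E[(n-K)_+]\le\sqrt n/2.$$

Letting $L\to\infty$ proves (7).

Finally, any contraction can be written as $\theta(y)=\theta_1(y)+\theta_2(-y)$, where $\theta_1(y)=(y+\theta(y))/2$ and $\theta_2(y)=(y+\theta(-y))/2$ are nondecreasing contractions. Applying (7) to $(Y_i)$ and to $(-Y_i)$ proves (8). $\square$

### 2.2. Random multipliers

In the next result each multiplier may depend on its own summand, as happens in truncation arguments. Symmetrization would give the constant 4.

**Theorem 8.** *Let $m_1,\dots,m_n$ take values in $[-1,1]$, and assume that the pairs $(m_i,Y_i)$ are independent. Then*

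$$\mathbb E\Big[\sup_t\Big|\sum_{i=1}^n\big(m_iY_{i,t}-\mathbb E[m_iY_{i,t}]\big)\Big|\Big]\le\frac94\,\mathbb E[Z].\tag{10}$$

*The constant $9/4$ is optimal.*

*Proof.* Fix $i$, work on the $\sigma$-field generated by $(m_i,Y_i)$, and write $m=m_i$ and $\bar m=\mathbb E[m]$. With the symmetric kernel $k(\omega,\omega')=m(\omega)+m(\omega')-\bar m$, define two positive linear operators by

$$T_\pm X(\omega)=m_\pm(\omega)X(\omega)+\int k_\mp(\omega,\omega')X(\omega')\,d\mathbb P(\omega'),$$

where $m_\pm$ and $k_\pm$ denote positive and negative parts. The difference $T_+-T_-$ sends constants to 0, and it sends a centered $X$ to $mX-\mathbb E[mX]$. Set $r=T_+1=T_-1$, so that

$$2r(\omega)=|m(\omega)|+\int|m(\omega)+m(\omega')-\bar m|\,d\mathbb P(\omega').$$

This expression is convex in the number $m(\omega)$. Up to changing $m$ into $-m$, it is therefore enough to bound it when this number is 1. Convexity in $m(\omega')$ then gives

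$$2r\le1+\frac{1+\bar m}2(2-\bar m)+\frac{1-\bar m}2|\bar m|=2+\bar m_+(1-\bar m)\le\frac94.$$

By the symmetry of $k$, $\mathbb E[T_\pm X]=\mathbb E[rX]$. Hence

$$U_\pm X=X+\tfrac89(T_\pm X-rX)$$

are linear Markov maps, and $mX-\mathbb E[mX]=\frac98(U_+X-U_-X)$ for centered $X$. We conclude by the triangle inequality and Lemma 6, applied to the $2N$ coordinates $\pm Y_{i,t}$. $\square$

## 3. The square function

Splitting $y^2$ into two monotone pieces and applying Theorem 4(i) only recovers $C=8$. To reach 4, we let the shape of the pieces depend on the law of the variable being squared.

### 3.1. A Markov map adapted to the square

Fix $a>0$. For an integrable real random variable $Y$, set $I_Y(s)=\mathbb E[(s-Y)_+]$ and

$$u_Y(z)=z-\frac a2+\int_z^\infty\Big(1-\frac{I_Y(s)}a\Big)_+ds,\qquad U_aY=u_Y(Y).\tag{11}$$

The integrand lies in $[0,1]$ and vanishes for $s\ge\mathbb E[Y]+a$. Thus $u_Y$ is a nondecreasing contraction and $U_aY$ is integrable.

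**Lemma 9.** *$U_a$ is a Markov map.*

*Proof.* If $Y\le Y'$, then $I_Y\ge I_{Y'}$, and so $u_Y(Y)\le u_{Y'}(Y)\le u_{Y'}(Y')$. This is (M1).

Property (M2) follows from $I_{Y+c}(s)=I_Y(s-c)$ and $I_0(s)=s_+$.

The function $I_Y$ is Lipschitz and nondecreasing, with limits $0$ and $+\infty$, and its derivative is $\mathbb P[Y\le s]$ almost everywhere. By Fubini's theorem and a change of variables,

$$\mathbb E\Big[\int_Y^\infty\Big(1-\frac{I_Y(s)}a\Big)_+ds\Big]=\int_{\mathbb R}I_Y'(s)\Big(1-\frac{I_Y(s)}a\Big)_+ds=\int_0^a\Big(1-\frac xa\Big)dx=\frac a2.$$

This is (M3). $\square$

Let $H_a(y)=y^2-(|y|-a)_+^2$ be Huber's function [7]. It equals $y^2$ on $[-a,a]$ and $2a|y|-a^2$ elsewhere.

**Lemma 10.** *If $Y$ is centered and square integrable, then*

$$H_a(Y)-\mathbb E[Y^2]\le2a\big(U_aY+U_a(-Y)\big),\tag{12}$$

*with equality if $|Y|\le a$ almost surely.*

*Proof.* Let $z\le a$. In (11), restrict the integral to $[z,a]$ and drop the positive part. Since

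$$2\int_z^aI_Y(s)\,ds=\mathbb E[(a-Y)_+^2]-\mathbb E[(z-Y)_+^2]$$

and $\mathbb E[(a-Y)^2]=a^2+\mathbb E[Y^2]$, we obtain

$$2a\,u_Y(z)\ge a^2-\mathbb E[(a-Y)_+^2]+\mathbb E[(z-Y)_+^2]\ge\mathbb E[(z-Y)_+^2]-\mathbb E[Y^2].\tag{13}$$

If $Y\le a$ almost surely, then $I_Y(a)=a$ and both inequalities in (13) are equalities.

For $|z|\le a$, add (13) for $(Y,z)$ and for $(-Y,-z)$:

$$2a\big(u_Y(z)+u_{-Y}(-z)\big)\ge\mathbb E[(z-Y)^2]-2\mathbb E[Y^2]=z^2-\mathbb E[Y^2].$$

Equality holds here if $|Y|\le a$ almost surely.

For $z>a$, definition (11) gives $2a\,u_Y(z)\ge2az-a^2=H_a(z)$, while (13) gives $2a\,u_{-Y}(-z)\ge-\mathbb E[Y^2]$. The case $z<-a$ is symmetric. Evaluating these bounds at $z=Y(\omega)$ proves the lemma. $\square$

We can now state a contraction principle for squares.

**Theorem 11.** *If the $Y_i$ are square integrable, then for every $a>0$,*

$$\mathbb E\Big[\sup_t\sum_{i=1}^n\big(H_a(Y_{i,t})-\mathbb E[Y_{i,t}^2]\big)\Big]\le2aw.\tag{14}$$

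*If $|Y_{i,t}|\le b$ for all $i$ and $t$, then for each fixed sign $\eta=\pm1$ and every convex nondecreasing $F$,*

$$\mathbb E\Big[F\Big(\sup_t\eta\sum_{i=1}^n\big(Y_{i,t}^2-\mathbb E[Y_{i,t}^2]\big)\Big)\Big]\le\frac{\mathbb E[F(4bZ_+)]+\mathbb E[F(4bZ_-)]}2\le\mathbb E[F(4bZ)].\tag{15}$$

*Proof.* Let $R_\pm=\sup_t\sum_iU_a(\pm Y_{i,t})$. By Lemma 10, the supremum in (14) is at most $2a(R_++R_-)$. By Lemmas 6 and 9, $\mathbb E[R_\pm]\le\mathbb E[Z_\pm]$. This proves (14).

For (15) with $\eta=1$, take $a=b$, use

$$F\big(2b(R_++R_-)\big)\le\tfrac12F(4bR_+)+\tfrac12F(4bR_-),$$

and apply Lemma 6 to each term.

For $\eta=-1$, the equality case of (12) reads $\mathbb E[Y^2]-Y^2=2b(\check UY+\check U(-Y))$, where $\check UY=-U_b(-Y)$. Since $\check U$ is a Markov map, the same argument applies. $\square$

### 3.2. The comparison inequalities

*Proof of (4) and (5).* If $\sigma=0$, all the variables vanish. Otherwise let $\rho=\sigma/\Sigma\in(0,1]$ and $a=\rho b$. The ratio $H_a(y)/y^2$ is nonincreasing in $|y|$, so $H_a(y)\ge\rho(2-\rho)y^2$ on $[-b,b]$. By (14),

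$$\rho(2-\rho)\Sigma^2\le\sigma^2+2\rho bw.$$

Substituting $\sigma^2=\rho^2\Sigma^2$ and dividing by $2\rho$ gives $(1-\rho)\Sigma^2\le bw$, which is (4). Inequality (5) follows because $2\sigma\Sigma\le\sigma^2+\Sigma^2$. $\square$

*Proof of (6).* Let $M_i=\max_t|Y_{i,t}|$, and let $a=\|M\|_2$, which we may assume positive. By (14) and the definition of $H_a$,

$$\Sigma^2\le\sigma^2+2aw+\sum_{i=1}^n\mathbb E[(M_i-a)_+^2].$$

To bound the last sum we use a standard argument going back to Hoffmann-Jørgensen [6]. Decomposing according to the first $i$ for which $M_i>a$ and using independence, we get

$$\mathbb P[M\le a]\sum_{i=1}^n\mathbb E[(M_i-a)_+^2]\le\mathbb E[(M-a)_+^2].$$

On the other hand,

$$\mathbb E[(M-a)_+^2]\le\mathbb E\big[(M^2-a^2)\mathbb 1_{M>a}\big]\le a^2-a^2\,\mathbb P[M>a]=a^2\,\mathbb P[M\le a].$$

Since $\mathbb E[M^2]=a^2$, we have $\mathbb P[M\le a]>0$. The sum is therefore at most $a^2$, and (6) follows from $w\le2\mathbb E[Z]$. $\square$

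**Remark 2.** Assume only that the $Y_{i,t}$ are square integrable and bounded above by $b$. Let $\mathbb E'$ denote integration over an independent copy $(Y_i')$. The equality case of (13) and Lemma 6 give

$$\mathbb E\Big[\sup_t\sum_{i=1}^n\mathbb E'\big[(Y_{i,t}-Y'_{i,t})_+^2\big]\Big]\le\sigma^2+2b\,\mathbb E[Z_+].$$

The left side dominates $\operatorname{Var}(Z_+)$ by the Efron–Stein inequality. Hence the variance factor of [3, 9, 12] already bounds this larger quantity. In particular, we recover Corollary 1.1 of [9].

### 3.3. A bound for the empirical radius

The following form is convenient in applications.

**Corollary 12.** *If $|Y_{i,t}|\le b$ for all $i$ and $t$, then for every $x>0$, with probability at least $1-e^{-x}$,*

$$\sup_t\Big(\sum_{i=1}^nY_{i,t}^2\Big)^{1/2}\le\frac\sigma2+\sqrt{\frac{\sigma^2}4+bw}+b\sqrt{\frac x2}\le\sigma+\sqrt{2b\,\mathbb E[Z]}+b\sqrt{\frac x2}.$$

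*Proof.* The variable $V=b^{-2}\sup_t\sum_iY_{i,t}^2$ is the largest coordinate of a sum of independent $[0,1]^N$-valued vectors, and its mean is $v=\Sigma^2/b^2$. For such a variable, Theorem 10 of [11] states that

$$\log\mathbb E\big[e^{\lambda(V-v)}\big]\le v(e^\lambda-\lambda-1)\quad\text{for }\lambda>0.$$

By the usual Bernstein computation, with probability at least $1-e^{-x}$,

$$V\le v+\sqrt{2vx}+x/3\le\big(\sqrt v+\sqrt{x/2}\big)^2.$$

It remains to apply (4). $\square$

## 4. Optimality of the constants

### 4.1. Theorems 2, 3 and 4(ii)

By homogeneity we take $b=1$. Fix $n$, $p\in(0,1]$ and $\rho\in[0,1)$, and let $k\ge n$. Let the variables $\varepsilon_i,\delta_i,J_i$ be all independent, where $\varepsilon_i$ is a random sign, $\delta_i$ is Bernoulli with parameter $p$, and $J_i$ is uniform on $\{1,\dots,k\}$. Index the coordinates by the subsets $t$ of $\{1,\dots,k\}$ with at most $n$ elements, and set

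$$Y_{i,t}=\varepsilon_i\delta_i\big(\rho+(1-\rho)\mathbb 1_{J_i\in t}\big).$$

These vectors are i.i.d. and symmetric. The sum of squares is maximal at $t=\{J_1,\dots,J_n\}$, and

$$\Sigma^2=np,\qquad\sigma^2=np\big(\rho^2+(1-\rho^2)n/k\big).$$

Maximizing each summand separately gives

$$Z_\pm\le\frac{1-\rho}2\sum_{i=1}^n\delta_i\pm\frac{1+\rho}2\sum_{i=1}^n\varepsilon_i\delta_i,$$

with equality when the $J_i$ are distinct. Hence, as $k\to\infty$,

$$\sigma^2\to np\rho^2,\qquad w\to np(1-\rho),\qquad\text{while}\quad\mathbb E[Z]\le\tfrac12np(1-\rho)+\sqrt{np}.\tag{16}$$

*Inequality (4).* Given $\sigma_0,w_0>0$, let $S$ be the positive root of $S^2=\sigma_0S+w_0$. Choose $n\ge S^2$, $p=S^2/n$ and $\rho=\sigma_0/S$. Then $\Sigma=S$, $\sigma\to\sigma_0$ and $w\to w_0$.

*The constant 4.* Take $p=1$, so that $M=1$. Suppose that $\Sigma^2\le\sigma^2+C\,\mathbb E[Z]+C'$ in all these examples. Letting $k\to\infty$ and then $n\to\infty$ in (16) gives $C\ge2(1+\rho)$. Letting $\rho\to1$ gives $C\ge4$. This covers both (5) and (6).

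*The last coefficient in (6).* Take $n=1$ and $\rho=0$. Then $\Sigma^2=\|M\|_2^2=p$, $\|M\|_2\,\mathbb E[Z]=p^{3/2}$, and $\sigma\to0$ as $k\to\infty$. Letting $p\to0$ shows that the coefficient of $\|M\|_2^2$ is at least 1.

*Theorem 4(ii).* For (7) it is enough to take $\theta(y)=y$. For (8), take $\theta(y)=|y|$, $p=1$ and $\rho=0$. Then $Z_\theta\ge n-n^2/k$, whereas $\mathbb E[Z]\le n/2+\sqrt n$. The best constant in front of $\mathbb E[Z]$ is therefore $2+O(n^{-1/2})$.

### 4.2. Theorem 8

Let $A_0$ and $A_1$ be disjoint events with probabilities $1/4-\gamma$ and $\gamma$, where $0<\gamma<1/4$. Set

$$u=\mathbb 1_{A_0\cup A_1}-\tfrac14,\qquad m=1-2\,\mathbb 1_{A_0}.\tag{17}$$

Then $u$ is centered and $\mathbb E[mu]=-3/8+3\gamma/2$. Thus $mu-\mathbb E[mu]=9/8-3\gamma/2$ on $A_1$.

Take $2n$ independent copies $(u_i,m_i)$ of $(u,m)$. For $t=(j,l)$ with $j\le n<l\le2n$, let

$$Y_{i,t}=u_i(\mathbb 1_{i=j}-\mathbb 1_{i=l}).$$

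Use the multiplier $m_i$ for $i\le n$ and $-m_i$ for $i>n$. Then $Z=\max_{j,l}|u_j-u_l|\le1$. With probability tending to 1, a copy of $A_1$ occurs in each half of the sample, and the supremum in (10) is then at least $9/4-3\gamma$. Letting $n\to\infty$ and then $\gamma\to0$ proves that $9/4$ is optimal.

### 4.3. Theorem 4(i)

Let $g$ and $u$ be centered variables taking finitely many values, with $g\ne0$ almost surely. For independent copies $(g_i,u_i)$ and $N=n$, set

$$Y_{i,t}=Rg_i+u_i\mathbb 1_{i=t},$$

where $R$ is so large that $Y_{i,t}$ always has the sign of $g_i$. Let $\theta$ be linear on each half-line, and put $m=\theta'(g)$. The terms involving $R$ do not depend on $t$, so they contribute nothing to the expected centered suprema. Therefore

$$\mathbb E[Z_+]\le\max u,\qquad w\le\max u-\min u,\qquad\lim_{n\to\infty}\mathbb E[Z_\theta]=\max\big(mu-\mathbb E[mu]\big),\tag{18}$$

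where the extrema are over values taken with positive probability.

Let $B\subset A$ be events with $\mathbb P[A]=p<1$ and $\mathbb P[B]=p/2$. Take

$$\theta(y)=y_+,\qquad g=\mathbb 1_A-p,\qquad u=1-(2/p)\mathbb 1_B.$$

Then $\max u=1$, $m=\mathbb 1_A$, and $mu-\mathbb E[mu]=2-p$ on $A\setminus B$. Letting $p\to0$ shows that the constant 2 is optimal.

**Remark 3.** This example shows that (7) fails without the assumption of identical distribution. So does the first inequality in (8): in (18), take $\theta(y)=|y|$, the pair $(u,m)$ of (17), and $g=m-\mathbb E[m]$. Then $w\le1$, while $\lim_n\mathbb E[Z_\theta]\ge9/8-3\gamma/2$.

For arbitrary contractions and arbitrary independent centered summands, the best constant in $\mathbb E[Z_\theta]\le Cw$ thus lies between $9/8$ and $2$, the upper bound coming from Theorem 4(i). We have not determined it. The constant 1 that Theorem 11 gives for $y^2/(2b)$ on $[-b,b]$ therefore cannot come from an inequality valid for all contractions.

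## References

[1] Boucheron, S., Bousquet, O., Lugosi, G. and Massart, P. (2005). Moment inequalities for functions of independent random variables. *Ann. Probab.* **33** 514–560.

[2] Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities: A Nonasymptotic Theory of Independence.* Oxford Univ. Press.

[3] Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris* **334** 495–500.

[4] Crandall, M. G. and Tartar, L. (1980). Some relations between nonexpansive and order preserving mappings. *Proc. Amer. Math. Soc.* **78** 385–390.

[5] Giné, E., Latała, R. and Zinn, J. (2000). Exponential and moment inequalities for U-statistics. In *High Dimensional Probability II* 13–38. Birkhäuser, Boston.

[6] Hoffmann-Jørgensen, J. (1974). Sums of independent Banach space valued random variables. *Studia Math.* **52** 159–186.

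[7] Huber, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* **35** 73–101.

[8] Kashlak, A. B. (2016). Improved Rademacher symmetrization through a Wasserstein based measure of asymmetry. arXiv:1610.08405.

[9] Klein, T. and Rio, E. (2005). Concentration around the mean for maxima of empirical processes. *Ann. Probab.* **33** 1060–1077.

[10] Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces.* Springer, Berlin.

[11] Massart, P. (2000). About the constants in Talagrand's concentration inequalities for empirical processes. *Ann. Probab.* **28** 863–884.

[12] Rio, E. (2002). Une inégalité de Bennett pour les maxima de processus empiriques. *Ann. Inst. H. Poincaré Probab. Statist.* **38** 1053–1057.

[13] Talagrand, M. (1996). New concentration inequalities in product spaces. *Invent. Math.* **126** 505–563.
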